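# PrivTree Revisited: A Short Privacy Proof for Hierarchical Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a set $D$ of points in a domain $\Omega$, the PrivTree algorithm of Zhang, Xiao, and Xie splits $\Omega$ recursively, and achieves $\varepsilon$-differential privacy with a noise scale that does not depend on the recursion depth. Existing proofs of this guarantee compare two neighboring datasets node by node. This requires (i) an auxiliary inequality on ratios of Laplace tails, (ii) a case analysis of the floor that PrivTree imposes on its counts, and (iii) separate arguments for the two directions of the privacy bound.

We present a proof that needs none of these steps. It increases the weight of the inserted point continuously from $0$ to $1$, and bounds a single derivative by a geometric series. The proof is self-contained, and yields the original constant for every choice of parameters. We also show that it extends to general monotonic scores, and that it identifies the smallest constant for which the guarantee holds.

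## 1. Introduction

A common way to summarize sensitive data under *differential privacy* [2] is to split the data domain recursively, refining those regions whose noisy counts are large. Since one point contributes to a count at every level, the standard analysis asks for noise proportional to the height of the tree. Zhang, Xiao, and Xie [8] remove this dependency with *PrivTree*, which lowers each count by $\delta$ per level, keeps it above a fixed floor, and then adds Laplace noise of scale $\lambda$. Their main theorem [8, Theorem 3.1] states that PrivTree is $\varepsilon$-differentially private whenever, for some $\gamma>0$,

$$\delta=\gamma\lambda \qquad\text{and}\qquad \lambda\ \ge\ \frac{2e^\gamma-1}{e^\gamma-1}\cdot\frac1\varepsilon. \tag{1}$$

The reason behind the theorem, as explained in [8], is that privacy costs decay geometrically as one moves up the tree. Turning this idea into a proof, however, takes several technical steps, because inserting a point makes the counts jump by a whole unit. To our knowledge, later proofs have kept this approach (see Section 5).

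**Contributions.** We show that the technical steps disappear when the point is inserted gradually. The geometric decay is the idea of [8], and proving privacy by differentiating a log-probability is an established technique [3, 6]. Our observation is that the two together leave almost nothing to compute. In summary:

1. We give a short proof of the main theorem of [8] at full strength. It uses no result of [8], and only first-derivative calculus. (Section 3.3)
2. We show that the same argument covers non-terminating runs and general monotonic scores. (Section 3.4)
3. We determine the smallest constant that can replace $\frac{2e^\gamma-1}{e^\gamma-1}$ in Equation (1). (Section 4)

## 2. Preliminaries

This section recalls the privacy definition and the algorithm, in the notation of [8].

### 2.1 Differential Privacy

We call two datasets *neighboring* if they differ by the presence of one point. We write $\Pr[D\to O]$ for the probability that the algorithm under discussion outputs $O$ on input $D$.

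**Definition 2.1 ($\varepsilon$-Differential Privacy [2]).** *An algorithm with countably many possible outputs is $\varepsilon$-differentially private if $\Pr[D\to O]\le e^\varepsilon\Pr[D'\to O]$ for all neighboring $D,D'$ and all outputs $O$.*

The Laplace distribution $\mathit{Lap}(\lambda)$ has density $f(x)=\frac1{2\lambda}e^{-|x|/\lambda}$. We denote its cumulative distribution function by $F$. By symmetry, $1-F(x)=F(-x)$.

### 2.2 The PrivTree Algorithm

Each node $v$ of a decomposition tree has a sub-domain $\mathit{dom}(v)$. The root has sub-domain $\Omega$ and depth $0$. Splitting $v$ creates finitely many children, whose sub-domains partition $\mathit{dom}(v)$ by a rule that is independent of the data. Let $c(v)$ be the number of input points in $\mathit{dom}(v)$.

> **Algorithm 1: PrivTree** $(D,\lambda,\theta,\delta)$ [8]
>
> Start with the root, and process each node $v$ once, as follows:
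>
> 1. Let $b(v)=\max\{c(v)-\mathit{depth}(v)\cdot\delta,\ \theta-\delta\}$.
> 2. Draw fresh noise $\eta\sim\mathit{Lap}(\lambda)$, and split $v$ if $b(v)+\eta>\theta$.
>
> Output the resulting tree $\mathcal T$, without any counts.

We refer to $x(v)=c(v)-\mathit{depth}(v)\cdot\delta-\theta$ as the *margin* of $v$, so that $b(v)-\theta=\max\{x(v),-\delta\}$. Given a possible output $\mathcal T$, let $\sigma_v=1$ if $v$ is split in $\mathcal T$, and $\sigma_v=-1$ if $v$ is a leaf. Since the noise is symmetric and independent across nodes,

$$\Pr[D\to\mathcal T]=\prod_{v\in\mathcal T}F\big(\sigma_v\cdot\max\{x(v),-\delta\}\big). \tag{2}$$

## 3. Privacy of PrivTree

We first review the original proof and explain how ours departs from it. Section 3.3 then gives the complete proof, which depends only on Section 2.

### 3.1 The Original Proof Revisited

The analysis in [8] is built on the privacy cost of a unit change in one biased count,

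$$\rho(y)=\ln\frac{\Pr[y+\mathit{Lap}(\lambda)>\theta]}{\Pr[y-1+\mathit{Lap}(\lambda)>\theta]}.$$

Besides summing a geometric series, it has three components.

- It bounds $\rho$ by a piecewise exponential function [8, Lemma 3.1]. This involves a change of variables, an auxiliary function, a second-derivative computation, and an estimate at the endpoints.
- It classifies the affected nodes by whether their biased counts change by $1$ or by $0$, and locates the index that separates the two classes [8, Equations (10) and (11)].
- It proves the lower and upper bounds on the log-likelihood ratio by different arguments.

The second component also leaves out a case, as a biased count may change by a fraction. For example, let $\theta=0$ and $\delta=3/2$, and let the count of a depth-$2$ node grow from $1$ to $2$. Its biased count then moves from $-3/2$ to $-1$. A node-by-node proof must account for such nodes as well, and there can be several of them when $\delta<1$.

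### 3.2 Rationale Behind Our Proof

Equation (2) remains meaningful when counts are not integers. We can therefore give the inserted point a weight $s\in[0,1]$, and study the rate at which the log-probability of $\mathcal T$ changes with $s$.

This removes all three components above. First, $\rho$ is replaced by the quotient $f/F$, which can be bounded by inspection. Second, at all but finitely many $s$, no node is crossing the floor, so fractional changes need no treatment. Third, a bound on the absolute value of the rate gives both directions at once.

### 3.3 Privacy Analysis

Let $r=f/F$ be the derivative of $\ln F$. We have $F(x)=\lambda f(x)$ for $x\le0$, and $F(x)\ge\frac12$ for $x\ge0$. Hence, for all $x$,

$$0<r(x)\le\frac1\lambda\min\{1,\ e^{-x/\lambda}\}. \tag{3}$$

Let $\delta=\gamma\lambda$, fix an output $\mathcal T$, and let $D$ consist of $D'$ and one more point $t$. For $s\in[0,1]$, let $x_s(v)$ be the margin of $v$ when $t$ is counted with weight $s$, and define

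$$L(s)=\sum_{v\in\mathcal T}\ln F\big(\sigma_v\cdot\max\{x_s(v),-\delta\}\big).$$

By Equation (2), $L(0)=\ln\Pr[D'\to\mathcal T]$ and $L(1)=\ln\Pr[D\to\mathcal T]$.

Call a node $v\in\mathcal T$ *active* at $s$ if $t\in\mathit{dom}(v)$ and $x_s(v)>-\delta$. The function $L$ is continuous. Except at the finitely many $s$ where a node containing $t$ has margin exactly $-\delta$, the chain rule gives

$$\frac{dL}{ds}=\sum_{v\text{ active}}\sigma_v\cdot r\big(\sigma_v\,x_s(v)\big). \tag{4}$$

The active nodes all contain $t$, so they lie on one root-to-leaf path. List them from the deepest upwards as $u_0,u_1,\ldots$ By Equation (3), the term of $u_0$ has absolute value at most $1/\lambda$.

Now consider $j\ge1$. The node $u_j$ is split, since it is a proper ancestor of $u_0$. Moreover, each step from a node to its parent raises the margin by at least $\delta$, because the depth drops by one and the weighted count does not decrease. Thus $x_s(u_j)\ge x_s(u_0)+j\delta>(j-1)\delta$. By Equation (3), the term of $u_j$ lies between $0$ and $e^{-(j-1)\gamma}/\lambda$. Therefore,

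$$\left|\frac{dL}{ds}\right|\ \le\ \frac1\lambda\Big(1+\sum_{j\ge1}e^{-(j-1)\gamma}\Big)\ =\ \frac1\lambda\cdot\frac{2e^\gamma-1}{e^\gamma-1}. \tag{5}$$

Under Equation (1), the right-hand side is at most $\varepsilon$. Integrating over $[0,1]$ gives $|L(1)-L(0)|\le\varepsilon$, which proves the main theorem of [8]:

**Theorem 3.1.** *Let $\gamma>0$, and let $\theta$ be any threshold. If $\delta=\gamma\lambda$ and $\lambda\ge\frac{2e^\gamma-1}{e^\gamma-1}\cdot\frac1\varepsilon$, then PrivTree is $\varepsilon$-differentially private.*

For a tree with fanout $\beta\ge 2$, taking $\gamma=\ln\beta$ gives the noise scale $\frac{2\beta-1}{\beta-1}\cdot\frac1\varepsilon$ of [8, Corollary 1].

### 3.4 Extensions

The argument extends in two ways, with proofs given in Appendix A. First, when $\gamma$ is small, PrivTree may grow an infinite tree and never return. The guarantee covers this behavior too.

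**Corollary 1.** *Under the conditions of Theorem 3.1, $\Pr[D\to E]\le e^\varepsilon\Pr[D'\to E]$ for all neighboring $D,D'$ and every measurable set $E$ of finite or infinite trees. Here $D\to E$ is the event that the tree grown from $D$ belongs to $E$.*

Second, as proposed in [8, Section 3.5], the count $c(v)$ may be replaced by any real-valued score that is *monotonic*, meaning that no child scores higher than its parent. Our proof allows such a score to rise at some nodes and fall at others when the input changes.

**Theorem 3.2.** *Let PrivTree use a monotonic score. Suppose that for any neighboring $D,D'$, with scores $c,c'$, there are at most $\ell$ downward paths from the root (repetitions allowed) such that, for every $v$, $|c(v)-c'(v)|$ is at most the number of those paths that contain $v$. If $\gamma>0$, $\delta=\gamma\lambda$, and $\lambda\ge\frac{2e^\gamma-1}{e^\gamma-1}\cdot\frac{\ell}{\varepsilon}$, then PrivTree is $\varepsilon$-differentially private.*

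## 4. The Optimal Constant

In Equation (3), we used the estimate $F(x)\ge\frac12$ for $x\geq 0$. The exact value $F(x)=1-\frac12e^{-x/\lambda}$ gives instead

$$r(x)=\frac1\lambda\, g\Big(\frac x\lambda\Big),\qquad\text{where}\quad g(y)=\begin{cases}1,&\text{if } y\le0,\\[2pt] \dfrac1{2e^y-1},&\text{otherwise.}\end{cases} \tag{6}$$

With this expression, the same proof leads to the constant

$$K(\gamma)=1+\sum_{j\ge0}\frac1{2e^{j\gamma}-1},$$

and no smaller constant works for all $\varepsilon$.

**Theorem 4.1.** *Fix $\gamma>0$ and $\theta$, and let $\delta=\gamma\lambda$. PrivTree with point counts is $\varepsilon$-differentially private if $\lambda\ge K(\gamma)/\varepsilon$. Conversely, if $0<A<K(\gamma)$, then PrivTree on a quadtree with $\lambda=A/\varepsilon$ violates $\varepsilon$-differential privacy for all sufficiently small $\varepsilon$.*

For example, $K(\ln2)\approx2.607$ and $K(\ln4)\approx2.186$, whereas the corresponding constants in Theorem 3.1 are $3$ and $7/3$.

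## 5. Additional Related Work

Section 3.1 discussed the proof in [8], which is the closest to ours. Kumar, Strohmer, and Vershynin [4, Appendix A] reprove the guarantee for the version of PrivTree in their streaming algorithm, following the plan of [8]. Lebeda and Wu [5, Section 4.2] analyze a related top-down procedure with a different constant. They also work with the likelihood ratios of individual nodes, and bound the forward and reverse directions. Bao et al. [1] classify the heavy nodes of a tree without a depth-dependent bias, using a different algorithm under approximate differential privacy.

Derivatives of log-probabilities have served in privacy proofs for other problems. Koufogiannis, Han, and Pappas [3] formulate privacy as a Lipschitz condition on the log-probability of an output. McKenna and Sheldon [6] prove the privacy of permute-and-flip by bounding such a derivative and integrating it, and Zou [9] uses coordinate-wise log-derivatives for query release. We are not aware of an earlier application of this technique to PrivTree.

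## 6. Concluding Remarks

In this paper, we prove the privacy guarantee of PrivTree by inserting the differing point continuously. At any weight of that point, the nodes that matter lie on one path and have margins at least $\delta$ apart, so their contributions are bounded by a geometric series. The same argument handles monotonic scores and yields the optimal constant. Since it uses the noise distribution only through its symmetry and the quotient $f/F$, a natural direction for future work is to look for distributions that give better utility at the same level of privacy.

## References

[1] E. Bao, G. Cormode, X. Xiao, and T. Yu. BetweenCut: Private heavy-node classification with doubly logarithmic error in tree height. arXiv:2610.10075.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[3] F. Koufogiannis, S. Han, and G. J. Pappas. Optimality of the Laplace mechanism in differential privacy. arXiv:1504.00065.

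[4] G. Kumar, T. Strohmer, and R. Vershynin. An algorithm for streaming differentially private data. arXiv:2401.14577.

[5] C. J. Lebeda and H. Wu. Hierarchies for free: Optimal pure-DP heavy hitters on trees. arXiv:2612.48697.

[6] R. McKenna and D. Sheldon. Permute-and-flip: A new mechanism for differentially private selection. In *NeurIPS*, 2020. arXiv:2010.12603.

[7] P. Billingsley. *Probability and Measure*. Wiley, 3rd edition, 1995.

[8] J. Zhang, X. Xiao, and X. Xie. PrivTree: A differentially private algorithm for hierarchical decompositions. In *SIGMOD*, 2016. Our references follow the numbering of arXiv:1601.03229.

[9] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.

## Appendix A. Proofs

**Proof of Corollary 1.** Fix $h$, and fix one possible outcome of the split decisions at depths at most $h$. Its probability is the product in Equation (2), taken over the finitely many nodes generated at those depths, with $\sigma_v$ recording the decision at $v$. Every proper ancestor of such a node is split, so Section 3.3 applies without change.

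Summing over outcomes proves the inequality for every event determined by finitely many levels. These events form an algebra that generates the measurable sets of trees. The class of events that satisfy the inequality is closed under increasing unions and decreasing intersections of sequences. By the monotone class theorem [7, Section 3], a class with these closure properties that contains an algebra also contains the $\sigma$-algebra it generates. $\square$

**Proof of Theorem 3.2.** Let $\Delta=c-c'$. For $s\in[0,1]$, the score $c'+s\Delta$ is monotonic, since it is a convex combination of $c'$ and $c$. Define $x_s$ and $L$ from this score, and call $v\in\mathcal T$ active if $\Delta(v)\ne0$ and $x_s(v)>-\delta$. For all but finitely many $s$,

$$\left|\frac{dL}{ds}\right|\ \le\sum_{v\text{ active}}|\Delta(v)|\cdot r\big(\sigma_vx_s(v)\big)\ \le\ \sum_{\pi}\ \sum_{v\in\pi,\ v\text{ active}}r\big(\sigma_vx_s(v)\big),$$

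where $\pi$ ranges over the given paths. In each inner sum, the margins exceed $-\delta$ and grow by at least $\delta$ per step upwards, and all nodes except possibly the deepest are split. Hence each inner sum is at most the right-hand side of Equation (5), which is at most $\varepsilon/\ell$. Integrating over $[0,1]$ completes the proof. $\square$

**Proof of Theorem 4.1.** The function $g$ in Equation (6) is continuous and non-increasing. In Section 3.3, the term of $u_j$ with $j\ge1$ is therefore at most $g((j-1)\gamma)/\lambda$. Equation (5) becomes $|dL/ds|\le K(\gamma)/\lambda$, which proves the first claim.

For the converse, choose $N\ge0$ such that $\sum_{j=-1}^{N}g(j\gamma)>A$. This is possible because the full sum equals $K(\gamma)$. Let $\lambda=A/\varepsilon$, with $\varepsilon$ small enough that $\delta\ge2$ and $\theta+N\delta\ge0$.

Fix a point $t$, and let $v_i$ be the depth-$i$ node that contains it. Let $D'$ consist of $\lceil\theta+N\delta\rceil$ other points of $\mathit{dom}(v_{N+2})$, and let $D=D'\cup\{t\}$. Let $\mathcal T$ be the tree whose split nodes are exactly $v_0,\ldots,v_{N+1}$. For $s\in(0,1)$ and $0\le i\le N+2$,

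$$x_s(v_i)=(N-i)\delta+a_s,\qquad\text{where}\quad a_s=\lceil\theta+N\delta\rceil-(\theta+N\delta)+s\in(0,2).$$

Thus $v_0,\ldots,v_{N+1}$ are active, while the leaf $v_{N+2}$ is not. By Equations (4) and (6),

$$\ln\frac{\Pr[D\to\mathcal T]}{\Pr[D'\to\mathcal T]}=\frac1\lambda\int_0^1\sum_{j=-1}^{N}g\Big(j\gamma+\frac{a_s}\lambda\Big)\,ds\ \ge\ \frac1\lambda\sum_{j=-1}^{N}g\Big(j\gamma+\frac2\lambda\Big).$$

As $\varepsilon\to0$, we have $\lambda\to\infty$, and the last sum tends to $\sum_{j=-1}^Ng(j\gamma)>A$. Hence, for all sufficiently small $\varepsilon$, the log-ratio exceeds $A/\lambda=\varepsilon$. $\square$
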